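# On the Sample Complexity of Graphical Continuous Lyapunov Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A graphical continuous Lyapunov model describes independent snapshots of a $p$-dimensional Ornstein–Uhlenbeck process with a sparse drift matrix. Dettling, Drton and Kolar showed that, under an irrepresentability condition, the Direct Lyapunov Lasso recovers a support of size $d$ from order $dp$ observations. This is at least $p^2$ when all self-loops are present. We show that for well-conditioned models of bounded degree, with smallest nonzero entry $\theta$, the worst-case sample complexity of this lasso is exactly of order $p/\theta+\log(p)/\theta^2$. We then remove the term linear in $p$. Under the same irrepresentability condition, a sequence of convex programs recovers the support from a number of observations that is polynomial in $\log p$, the degree, the conditioning and $1/\theta$. Its error in the maximum norm has the minimax order $\sqrt{\log(p)/n}$.

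## 1. Introduction

Many systems with feedback can be measured only once, for instance because the measurement destroys the cell under study. Fitch (2019) and Varando and Hansen (2020) model such data as independent draws $X_1,\dots,X_n\in\mathbb R^p$ from the stationary law of

$$\mathrm dX(t)=MX(t)\,\mathrm dt+C^{1/2}\,\mathrm dW(t).$$

Here $W$ is a Wiener process, and the volatility matrix $C$ is positive definite and taken to be known. If the drift matrix $M$ is stable, the stationary law is $\mathcal N(0,\Sigma)$, where $\Sigma=\Sigma(M)$ is the unique solution of

$$R(M,\Sigma):=M\Sigma+\Sigma M^\top+C=0.$$

The graph of the model has an edge $i\to j$ whenever $M_{ji}\neq0$. We ask how many observations are needed to learn it.

### 1.1 Support Recovery in High Dimensions

Write $\hat\Sigma=n^{-1}\sum_iX_iX_i^\top$. The *Direct Lyapunov Lasso* solves

$$\min_{M\in\mathbb R^{p\times p}}\ \tfrac12\|R(M,\hat\Sigma)\|_F^2+\lambda\|M\|_1.\tag{1.1}$$

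The main theorem of Dettling et al. (2024) assumes irrepresentability and $n\gtrsim\tilde c\,dp$, where $d$ is the number of nonzero entries of the true drift matrix. It yields an estimate without false edges and with maximum-norm error of order $\sqrt{\tilde c\,dp/n}$. The factor $\tilde c$ is at least a constant multiple of $\|C\|_F^2$, so it typically grows with $p$ as well. (An earlier preprint version has $\log p$ in place of the factor $p$.)

We know of no guarantee for this problem that allows $n<p$, although such guarantees are standard for undirected graphs (Ravikumar et al., 2011). Related work treats identifiability (Dettling et al., 2023; Améndola et al., 2025), non-Gaussian models of fixed dimension (Recke and Hansen, 2026), and loss functions for general stationary diffusions (Bleile et al., 2026). High-dimensional results such as those of Gaïffas and Matulewicz (2019) require observed trajectories.

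### 1.2 Organization of the Paper

Section 2 collects properties of the Gram matrix and an identity for the Lyapunov equation. Section 3 gives a guarantee for (1.1) with a sample size linear in $p$ (Theorem 3.1). Section 4 contains our main result, an estimator for which a polylogarithmic sample size suffices (Theorem 4.1). Section 5 gives lower bounds for the lasso and for arbitrary estimators (Theorem 5.1). Complete proofs are in the appendices.

### 1.3 Motivating Example

**Example 1.1.** Let $C$ equal $2I_p$, except that $C_{12}=C_{21}=1/2$. For small $\theta>0$ and $4\le j\le p$, put

$$M^{(j)}=M^0+\theta e_je_3^\top,\qquad M^0=\operatorname{diag}(-1,-1,-\tfrac12,-1,\dots,-1).$$

The task is to find the single edge $3\to j$. These models are irrepresentable and well conditioned, uniformly in $p$ and $\theta$ (Appendix A). The sample sizes compare as follows, up to universal constants.

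| Method | Sample size | Status |
|---|---|---|
| Lasso, by Dettling et al. (2024) | $p^3/\theta^2$ | sufficient |
| Lasso, by Theorems 3.1 and 5.1 | $p/\theta+\log(p)/\theta^2$ | necessary and sufficient |
| Best estimator, by Theorems 4.1 and 5.1 | $\log(p)/\theta^2$ | necessary and sufficient |

### 1.4 Notation

The norms $\|\cdot\|_1$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$ are entrywise. We write $\|\cdot\|_{\rm op}$ for the spectral norm, $\|\cdot\|_*$ for the nuclear norm, and $\|\cdot\|_{b\to b}$ for the $\ell_b$ operator norm. Thus $\|A\|_\infty\le\|A\|_{\rm op}\le\|A\|_*\le\|A\|_1$. The inner product is $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. Throughout, $p\ge2$, and $K$ is a universal constant that may change between occurrences.

The true drift matrix $M^*$ is stable and has support $S$. We put $\Sigma^*=\Sigma(M^*)$ and $\theta=\min_{(i,j)\in S}|M^*_{ij}|$. The space of matrices that vanish outside $S$ is $\mathbb R^S$, and $\hat S$ is the support of an estimate $\hat M$.

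## 2. Gram Matrix and a Dissipation Identity

For symmetric $\Sigma$, we view the Gram matrix of the lasso as the self-adjoint, positive semidefinite operator

$$\Gamma_\Sigma U=2(U\Sigma+\Sigma U^\top)\Sigma.$$

The gradient of $\frac12\|R(M,\Sigma)\|_F^2$ in $M$ is

$$F(M,\Sigma)=2R(M,\Sigma)\Sigma=\Gamma_\Sigma M+2C\Sigma.$$

With $\Gamma^*=\Gamma_{\Sigma^*}$, we have $F(M,\Sigma^*)=\Gamma^*(M-M^*)$. Like Dettling et al. (2024), we assume throughout that $\Gamma^*_{SS}$ is invertible, and we write $c_{\Gamma^*}=\|(\Gamma^*_{SS})^{-1}\|_{\infty\to\infty}$. The *irrepresentability condition* is

$$\rho:=\|\Gamma^*_{S^cS}(\Gamma^*_{SS})^{-1}\|_{\infty\to\infty}\le1-\alpha,\qquad\alpha\in(0,1].\tag{2.1}$$

Let $\mathbf 1_S$ be the $p\times p$ indicator matrix of $S$. Fix any numbers

$$\sigma\ge\|\Sigma^*\|_{\rm op},\qquad m\ge\|M^*\|_{\rm op},\qquad c\ge\sigma^2c_{\Gamma^*},\qquad\kappa\ge\|\mathbf 1_S\|_{\rm op},$$

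and define

$$\gamma=\frac{\lambda_{\min}(C)}{2\sigma m},\qquad\Lambda=\frac{\kappa c}{\alpha}.$$

The number $\kappa\ge1$ measures sparsity. If each row and column of $M^*$ has at most $k$ nonzero entries, one may take $\kappa=\min\{k,\sqrt d\}$. By entrywise domination and duality,

$$\|U\|_{\rm op}\le\kappa\|U\|_\infty\quad(U\in\mathbb R^S),\qquad\|A_S\|_1\le\kappa\|A\|_*\quad(A\in\mathbb R^{p\times p}).\tag{2.2}$$

The eigenvalues of $\Gamma^*_{SS}$ lie in $[1/c_{\Gamma^*},4\sigma^2]$, so $c\ge1/4$.

**Normalization.** Dividing $X_i$, $M$, $C$ and $\lambda$ by $\sqrt\sigma$, $m$, $\sigma m$ and $\sigma^2m$, respectively, reduces everything to $\sigma=m=1$. It does not change $c,\kappa,\alpha,\gamma$. We use this normalization in the lemmas, in the algorithm of Section 4, and in Appendices B–D. Then

$$2\gamma I\preceq C\preceq2I,\qquad\gamma I\preceq\Sigma^*\preceq I.$$

For the lower bound on $\Sigma^*$, note that a unit eigenvector $v$ with eigenvalue $s$ satisfies $2\gamma\le v^\top Cv=-2s\,v^\top M^*v\le2s$.

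Let $\Sigma,\Sigma'$ be symmetric with spectral norm at most 2, and let $\|\cdot\|$ be the spectral, Frobenius or nuclear norm. Exchanging one factor at a time gives

$$\|(\Gamma_\Sigma-\Gamma_{\Sigma'})U\|\le16\min\big\{\|U\|\,\|\Sigma-\Sigma'\|_{\rm op},\ \|U\|_{\rm op}\|\Sigma-\Sigma'\|\big\}.\tag{2.3}$$

**Lemma 2.1.** *If $\|\bar M-M^*\|_{\rm op}\le\delta\le\gamma/2$, then $\bar M$ is stable. Moreover, $\bar\Sigma=\Sigma(\bar M)$ satisfies $\|\bar\Sigma-\Sigma^*\|_{\rm op}\le2\delta/\gamma$ and belongs to*

$$\mathcal P=\{\Sigma=\Sigma^\top:\ \tfrac\gamma2I\preceq\Sigma\preceq2I\}.$$

*Proof.* The matrix $-(\bar M\Sigma^*+\Sigma^*\bar M^\top)$ is within $2\delta$ of $C$ in spectral norm, so it lies between $(1-\delta/\gamma)C$ and $(1+\delta/\gamma)C$. Lyapunov's theorem gives stability. Applying the order-preserving map $Y\mapsto\int_0^\infty e^{s\bar M}Ye^{s\bar M^\top}\mathrm ds$ gives

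$$(1-\delta/\gamma)\bar\Sigma\preceq\Sigma^*\preceq(1+\delta/\gamma)\bar\Sigma,$$

which implies the other claims. ∎

The next identity drives our estimator. For $M=\bar M$, it is the Gaussian case of the classical formula for the dissipation of relative entropy along a diffusion.

**Lemma 2.2.** *Let $\Sigma,\bar\Sigma$ be positive definite with $R(\bar M,\bar\Sigma)=0$, and put $G=I-\Sigma^{-1}\bar\Sigma$. For every $M$,*

$$\big\langle\Sigma-\bar\Sigma,\ \Sigma^{-1}R(M,\Sigma)\Sigma^{-1}\big\rangle=2\langle M-\bar M,G\rangle-\operatorname{tr}(CG\bar\Sigma^{-1}G^\top).$$

*If $\Sigma,\bar\Sigma\in\mathcal P$, the trace is at least $\gamma\|G\|_F^2\ge\frac\gamma4\|\Sigma-\bar\Sigma\|_F^2$.*

*Proof.* Put $D=\Sigma-\bar\Sigma$, $\Omega=\Sigma^{-1}$ and $U=M-\bar M$. Then $G=\Omega D$ and

$$R(M,\Sigma)=U\Sigma+\Sigma U^\top+\bar MD+D\bar M^\top.\tag{2.4}$$

The inner product of (2.4) with $\Omega D\Omega$ is $2\langle U,G\rangle+2\operatorname{tr}(\bar MD\Omega D\Omega)$. Since $\Omega D\bar\Sigma^{-1}=\bar\Sigma^{-1}-\Omega=\bar\Sigma^{-1}D\Omega$, substituting $C=-\bar M\bar\Sigma-\bar\Sigma\bar M^\top$ gives

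$$\operatorname{tr}(CG\bar\Sigma^{-1}G^\top)=-2\operatorname{tr}(\bar M\bar\Sigma\,\Omega D\bar\Sigma^{-1}D\Omega)=-2\operatorname{tr}(\bar MD\Omega D\Omega).$$

The inequalities follow from $C\succeq2\gamma I$, $\bar\Sigma^{-1}\succeq I/2$ and $D=\Sigma G$. ∎

## 3. Support Recovery with the Direct Lyapunov Lasso

We first sharpen the guarantee for (1.1) without changing the estimator.

**Theorem 3.1.** *Let $X_1,\dots,X_n$ be i.i.d. $\mathcal N(0,\Sigma^*)$, and assume (2.1). Let $t\ge\log p$ and*

$$n\ge K\frac{c^2}{\alpha^2}(\kappa p+\kappa^2t),\qquad\lambda\ge K\frac{\sigma^2m}{\alpha}\Big(\sqrt{\frac tn}+\frac{cp}n\Big).\tag{3.1}$$

*With probability at least $1-e^{-t}$:*

*a) Problem (1.1) has a unique solution $\hat M$. It satisfies $\hat S\subseteq S$ and $\|\hat M-M^*\|_\infty<\frac{2c_{\Gamma^*}}{2-\alpha}\lambda$.*

*b) If $\theta>\frac{2c_{\Gamma^*}}{2-\alpha}\lambda$, then $\operatorname{sign}(\hat M)=\operatorname{sign}(M^*)$.*

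*When $\theta$ satisfies the bound in b), condition (2.1) may be replaced by the weak irrepresentability condition*

$$\|\Gamma^*_{S^cS}(\Gamma^*_{SS})^{-1}\operatorname{sign}(M^*)_S\|_\infty\le1-\alpha,\tag{3.2}$$

*provided that $\alpha$ is replaced by $\alpha/(1+\rho)$ in (3.1).*

Taking $t$ proportional to $p$, $\kappa=\sqrt d$ and $m=\sqrt d\,\|M^*\|_\infty$ recovers the theorem of Dettling et al. (2024) up to universal constants, without the factor $\|C\|_F^2$. For bounded degree and conditioning, the sample size drops to order $p$ and the error to order $\sqrt{\log(p)/n}+p/n$. The last assertion shows that the weak condition is sufficient, which that paper left unproved.

For support recovery, the degree can be eliminated. Let $m_+$ be the spectral norm of $(|M^*_{ij}|)$. We may take $m=m_+$ and $\kappa=m_+/\theta$. Under (2.1), the smallest $\lambda$ in (3.1) therefore recovers the signed support once

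$$n\ge K\frac{c^2}{\alpha^2}\Big(\frac{m_+}\theta\,p+\frac{m_+^2}{\theta^2}\,t\Big).\tag{3.3}$$

The proof is in Appendix D.1. Like Dettling et al. (2024), we use the primal-dual witness method (Wainwright, 2009; Lin et al., 2016). However, we control the Gram matrix only at the witness. The witness is a Lipschitz function of the data and so lies within order $\sqrt{p/n}$ of a deterministic matrix in spectral norm. Its dependence on the data then costs only order $p/n$. Lipschitz concentration of penalized estimators has been used for prediction error by van de Geer and Wainwright (2015) and Bellec and Tsybakov (2016).

## 4. Support Recovery with the Calibrated Lyapunov Selector

The term $p/n$ is a bias, caused by the gradient being quadratic in $\hat\Sigma$. For instance, if $M^*=-I$ and $C=2I$, then $\mathbb E\,F(M^*,\hat\Sigma)=-4(p+1)I/n$. We now define an estimator in which sample covariances enter only through linear expressions. It takes $C$ and the numbers $\sigma,m,c,\kappa,\alpha$ as input.

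The sample is split into disjoint batches. A *batch of accuracy $\epsilon$ and level $u$* has $\lceil K_0^2u/\epsilon^2\rceil$ observations, where $K_0$ is the universal constant in Lemma C.1. Set

$$\tau=\frac{10^{-9}}{\Lambda},\qquad\delta=\gamma^3\tau^2,\qquad T=\Big\lceil\frac{4}{\gamma^3\delta}\log\frac1{\gamma\delta}\Big\rceil,\qquad L=\Big\lceil\log_2\frac{2p^2}\delta\Big\rceil.$$

**Calibrate$(M,B)$.** Let $\Sigma_0$ minimize $\|R(M,\cdot)\|_F$ over $\mathcal P$. For $s=0,\dots,T-1$, compute $\hat\Sigma$ from a new batch of accuracy $\delta$ and set

$$N_s\in\arg\min\big\{\langle N,\,I-\Sigma_s^{-1}\hat\Sigma\rangle:\ \|N\|_{\rm op}\le2,\ \|N-M\|_1\le B\big\},$$

$$\Sigma_{s+1}=\Pi_{\mathcal P}\big(\Sigma_s+\gamma^2\delta\,\Sigma_s^{-1}R(N_s,\Sigma_s)\Sigma_s^{-1}\big).$$

Here $\Pi_{\mathcal P}$ is the Frobenius projection. Return $\Sigma_T$.

**Select$(M,\tilde\Sigma,r)$.** Compute $\hat\Sigma$ from a new batch of accuracy $\tau r$. Return the component $N$ of a solution to

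$$\begin{aligned}\min_{N,\,\Xi\in\mathbb R^{p\times p}}\quad&\|N\|_1+4\kappa c\,\|\Xi\|_*\\ \text{subject to}\quad&\|N\|_{\rm op}\le2,\qquad\big\|\Gamma_{\tilde\Sigma}(N-M)+2R(M,\hat\Sigma)\tilde\Sigma-\Xi\big\|_\infty\le\frac{128\,\tau r}\alpha.\end{aligned}\tag{4.1}$$

The *Calibrated Lyapunov Selector* starts from $M=0$ and has two phases.

1. For $l=0,\dots,L-1$, compute $\tilde\Sigma=\text{Calibrate}(M,2^{-l}p^2)$ and replace $M$ by $\text{Select}(M,\tilde\Sigma,\delta)$. All batches have level $t+\log(2L(T+1))$.
2. For $j=0,\dots,J-1$, replace $M$ by $\text{Select}(M,\Sigma(M),2^{-j}\delta)$, using level $t+2(J-j)$. Here $J$ is the largest integer for which this phase uses at most $n/2$ observations. Stop early if $M$ is not stable.

The final matrix, returned to the original scale, is $\hat M$.

**Theorem 4.1.** *Let $X_1,\dots,X_n$ be i.i.d. $\mathcal N(0,\Sigma^*)$, and assume (2.1). Let $t\ge\log p$ and*

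$$n\ge K\Lambda^7\gamma^{-13}\,t\log p.\tag{4.2}$$

*With probability at least $1-e^{-t}$:*

*a) The Calibrated Lyapunov Selector satisfies $\hat S\subseteq S$ and*

$$\|\hat M-M^*\|_\infty\le K\frac{cm}{\alpha}\sqrt{\frac tn}.$$

*b) If $\theta$ exceeds this bound, then $\operatorname{sign}(\hat M)=\operatorname{sign}(M^*)$.*

*If $C$ has at most $k_C$ nonzero entries per column, the first phase may be replaced by one lasso with a thresholded covariance matrix. Then a) and b) hold for $n\ge K't$, where $K'$ depends only on $\Lambda$, $\gamma$ and $k_C$.*

For fixed $\Lambda$ and $\gamma$, the requirement $dp$ is thus replaced by $\log^2p$, and by $\log p$ when $C$ is diagonal. The sparsity parameter $\kappa$ does not appear in the error bound. We assume neither sparsity nor bounded row sums for $\Sigma^*$ or its inverse. The procedure solves $O(LT+\log n)$ convex programs in $O(p^2)$ variables, which we treat as solved exactly.

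The proof, in Appendix D.2, splits the current error into a part that is small in spectral norm and a part of $\ell_1$-norm at most $B$. By Lemma 2.2, calibration turns the second part into a covariance error of nuclear norm $O(\tau B)$. The variable $\Xi$ in (4.1) absorbs this error, so each round halves $B$. After $L$ rounds only the spectral part remains, and the second phase halves it repeatedly.

Program (4.1) is a Gauss–Newton step in the form of the Dantzig selector (Candès and Tao, 2007), with a nuclear-norm term as in Chandrasekaran et al. (2011). We use (2.1) in the transposed form known from Tropp (2004). See Gai et al. (2013) for model selection with the Dantzig selector in regression.

## 5. Lower Bounds on the Sample Size

Example 1.1 shows that neither term in (3.3) can be dropped for the lasso, and that the second is needed by every method.

**Theorem 5.1.** *There is a universal constant $K$ such that the following hold in Example 1.1 for all $p\ge K$ and $0<\theta\le1/K$.*

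*a) If $n\le\log(p)/(K\theta^2)$, then every support estimator errs with probability at least $1/2$ under some $M^{(j)}$.*

*b) If $\log(p)/(K\theta^2)\le n\le p/(K\theta)$, then under each $M^{(j)}$, with probability at least $1-K/p$, no solution of (1.1) for any $\lambda>0$ has the correct support.*

The proof is in Appendix E. It follows that the lasso needs order $p/\theta+\log(p)/\theta^2$ observations, however $\lambda$ is chosen from the data. The matrices $M^{(j)}$ are at mutual distance $\theta$ in the maximum norm. Hence part a) also shows that the rate $\sqrt{\log(p)/n}$ in Theorem 4.1 is minimax optimal.

## 6. Conclusion

Under irrepresentability, sparse Lyapunov models can be learned from far fewer observations than variables. The Direct Lyapunov Lasso cannot do this in general, and we determined its worst-case sample complexity for bounded degree and conditioning.

The constants and exponents in Theorem 4.1 have not been optimized and are too large for practical use. Our lower bounds concern the dependence on $p$ and $\theta$, so the optimal dependence on the degree remains open. It also remains open whether comparable guarantees hold without irrepresentability.

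## Appendix A. Supplementary Information for Example 1.1

The covariance matrix of $M^{(j)}$ is block diagonal, with blocks $\{1,2\}$, $\{3,j\}$ and singletons. For $U\in\mathbb R^S$, the matrix $\Gamma^*U$ has the same block structure and can be computed block by block.

- On a singleton, the variance is 1 and $(\Gamma^*U)_{ii}=4U_{ii}$.
- On $\{1,2\}$, the variances are 1 and the covariance is $1/4$. For $U=\operatorname{diag}(u_1,u_2)$, we get $(\Gamma^*U)_{11}=4u_1+(u_1+u_2)/8$ and $(\Gamma^*U)_{12}=(3u_1+u_2)/2$, and likewise with the indices exchanged. In absolute value, the larger diagonal entry is at least $4\|u\|_\infty$, and the off-diagonal entries are at most $2\|u\|_\infty$.
- On $\{3,j\}$, the covariance matrix is $\operatorname{diag}(2,1)+O(\theta)$. At $\theta=0$, the entries of $\Gamma^*U$ at $(3,3)$, $(j,j)$, $(j,3)$, $(3,j)$ are $16U_{33}$, $4U_{jj}$, $8U_{j3}$, $4U_{j3}$.

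So at $\theta=0$, keeping the index set $S$, we have $c_{\Gamma^*}\le1/4$ and $\rho\le1/2$. Only one $2\times2$ block depends on $\theta$. By continuity, for $\theta$ below a universal constant we may take $\alpha=1/3$, $\sigma=3$, $m=\kappa=2$ and $c=9$, which gives $\gamma=1/8$.

## Appendix B. Deterministic Results on Support Recovery

### B.1 The Lasso

Let $\mathcal B=\{M\in\mathbb R^S:\|M-M^*\|_\infty\le2c\lambda\}$.

**Lemma B.1.** *Let $\Sigma$ be symmetric with $(\Gamma_\Sigma)_{SS}$ invertible. Let $\tilde M$ minimize $\frac12\|R(M,\Sigma)\|_F^2+\lambda\|M\|_1$ over $\mathcal B$, and put $\xi=F(\tilde M,\Sigma)-F(\tilde M,\Sigma^*)$. Assume either*

*(i) condition (2.1) and $\|\xi\|_\infty\le\alpha\lambda/4$, or*

*(ii) condition (3.2), $\theta>2c_{\Gamma^*}\lambda/(2-\alpha)$ and $\|\xi\|_\infty\le\alpha\lambda/(4+4\rho)$.*

*Then $\tilde M$ is the unique minimizer over $\mathbb R^{p\times p}$, and $\|\tilde M-M^*\|_\infty<2c_{\Gamma^*}\lambda/(2-\alpha)$.*

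*Proof.* Optimality over $\mathcal B$ means that

$$\langle F(\tilde M,\Sigma),M-\tilde M\rangle+\lambda\|M\|_1-\lambda\|\tilde M\|_1\ge0\qquad(M\in\mathcal B).\tag{B.1}$$

We have $F(\tilde M,\Sigma)=\Gamma^*(\tilde M-M^*)+\xi$. Hence, with $\xi$ held fixed, $\tilde M$ also minimizes

$$f(M)=\tfrac12\langle M-M^*,\Gamma^*(M-M^*)\rangle+\langle\xi,M\rangle+\lambda\|M\|_1$$

over $\mathcal B$. The function $f$ is strongly convex on $\mathbb R^S$. Its minimizer $M'$ over that space satisfies

$$(M'-M^*)_S=-(\Gamma^*_{SS})^{-1}(\xi_S+\lambda z)$$

for a subgradient $z$ of the $\ell_1$-norm at $M'_S$. Therefore

$$\|M'-M^*\|_\infty\le(1+\alpha/4)c_{\Gamma^*}\lambda<2c_{\Gamma^*}\lambda/(2-\alpha).$$

So $M'\in\mathcal B$, which forces $M'=\tilde M$. It follows that $F(\tilde M,\Sigma)_S=-\lambda z$ and

$$F(\tilde M,\Sigma)_{S^c}=\xi_{S^c}-\Gamma^*_{S^cS}(\Gamma^*_{SS})^{-1}(\xi_S+\lambda z).$$

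In case (ii), the error bound gives $z=\operatorname{sign}(M^*)_S$. In both cases,

$$\|F(\tilde M,\Sigma)_{S^c}\|_\infty\le(1-\alpha)\lambda+(1+\rho)\|\xi\|_\infty<\lambda.$$

Thus $\tilde M$ is a global minimizer. The loss is strictly convex in $R$, so all minimizers have the same residual and the same gradient. By the strict inequality, they all lie in $\mathbb R^S$. Invertibility of $(\Gamma_\Sigma)_{SS}$ then gives uniqueness. ∎

### B.2 The Calibration Step

Call $M$ *$(r,B)$-accurate* if $\|M\|_{\rm op}\le2$ and

$$M-M^*=U_1+U_2,\qquad\|U_1\|_{\rm op}\le r,\qquad\|U_2\|_1\le B.$$

Call $\tilde\Sigma\in\mathcal P$ *$B$-calibrated* if there are symmetric $D_1,D_2$ with

$$\tilde\Sigma-\Sigma^*=D_1+D_2,\qquad\|D_1\|_{\rm op}\le2\tau,\qquad\|D_2\|_*\le2\cdot10^4\,\tau B.$$

Recall that $\Lambda\ge1/4$, so $\tau\le4\cdot10^{-9}$.

**Lemma B.2.** *Let $M$ be $(\delta,B)$-accurate. Suppose that in each step $s$ of Calibrate$(M,B)$, the batch satisfies $\|\Sigma_s^{-1}(\hat\Sigma-\Sigma^*)\|_\infty\le2\delta/\gamma$. Then $\Sigma_T$ is $B$-calibrated.*

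*Proof.* Put $\bar M=M^*+U_1$ and $\bar\Sigma=\Sigma(\bar M)$. By Lemma 2.1, $\bar\Sigma\in\mathcal P$ and $\|\bar\Sigma-\Sigma^*\|_{\rm op}\le2\delta/\gamma\le\tau$. Write $a_s=\|\Sigma_s-\bar\Sigma\|_F^2$ and $G_s=I-\Sigma_s^{-1}\bar\Sigma$.

**Step 1: the starting point.** We have $\|R(M,\Sigma_0)\|_F\le\|R(M,\bar\Sigma)\|_F\le4\|U_2\|_F$. The left side of the identity in Lemma 2.2 equals $\langle G_0,R(M,\Sigma_0)\Sigma_0^{-1}\rangle$. Hence

$$\gamma\|G_0\|_F^2\le(2+8/\gamma)\|U_2\|_F\|G_0\|_F.$$

Also $\|U_2\|_F^2\le\|M-\bar M\|_\infty\|U_2\|_1\le4B$. This gives $a_0\le4\|G_0\|_F^2\le1600\gamma^{-4}B$.

**Step 2: one iteration.** The matrix $\bar M$ is feasible for the program defining $N_s$. With $\hat G_s=I-\Sigma_s^{-1}\hat\Sigma$, we therefore have

$$\langle N_s-\bar M,\hat G_s\rangle\le0,\qquad\|N_s-\bar M\|_1\le2B,\qquad\|N_s-\bar M\|_F^2\le8B.$$

Moreover, $\|G_s-\hat G_s\|_\infty\le2\delta/\gamma+4\delta/\gamma^2\le6\delta/\gamma^2$. Thus $\langle N_s-\bar M,G_s\rangle\le12\delta B/\gamma^2$.

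Let $H_s=\Sigma_s^{-1}R(N_s,\Sigma_s)\Sigma_s^{-1}$. Lemma 2.2 and equation (2.4) give, respectively,

$$\langle\Sigma_s-\bar\Sigma,H_s\rangle\le\frac{24\delta B}{\gamma^2}-\frac\gamma4a_s,\qquad\|H_s\|_F\le\frac{16}{\gamma^2}\big(\sqrt{8B}+\sqrt{a_s}\big).$$

Projection onto $\mathcal P$ does not increase the distance to $\bar\Sigma$. Since $512\delta\le\gamma^3/4$, we obtain

$$a_{s+1}\le a_s+48\delta^2B-\frac{\gamma^3\delta}2a_s+512\delta^2(8B+a_s)\le\Big(1-\frac{\gamma^3\delta}4\Big)a_s+4144\,\delta^2B.$$

**Step 3: the decomposition.** By the choice of $T$,

$$a_T\le\gamma\delta\,a_0+16576\,\gamma^{-3}\delta B\le2\cdot10^4\,\tau^2B.$$

Let $D_2$ be the part of the spectral decomposition of $\Sigma_T-\bar\Sigma$ with eigenvalues exceeding $\tau$ in absolute value. Then $\|D_2\|_*\le a_T/\tau$. The remaining part, added to $\bar\Sigma-\Sigma^*$, gives $D_1$ with $\|D_1\|_{\rm op}\le2\tau$. ∎

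### B.3 The Selection Step

**Lemma B.3.** *Assume (2.1). Let $0<r\le\delta$ and $B\ge0$. Let $M$ be $(r,B)$-accurate and $\tilde\Sigma$ be $B$-calibrated. Suppose that $\Delta=\hat\Sigma-\Sigma^*$ satisfies*

$$\|M\Delta\tilde\Sigma\|_\infty\le4\tau r,\qquad\|\Delta M^\top\tilde\Sigma\|_\infty\le4\tau r.$$

*Then every solution $N$ of (4.1) is $(r/2,B/2)$-accurate. If $B=0$, then also $N\in\mathbb R^S$ and $\|N-M^*\|_\infty\le384\,c\tau r/\alpha$.*

*Proof.* Write $\lambda=128\tau r/\alpha$, $\mu=4\kappa c$ and $\bar\Gamma=\Gamma_{\Sigma^*+D_1}$.

**Step 1: $\bar\Gamma$ inherits irrepresentability.** For $V\in\mathbb R^S$, put $x=\|(\Gamma^*V)_S\|_\infty$, so that $\|V\|_\infty\le cx$. By (2.2) and (2.3),

$$\|(\bar\Gamma-\Gamma^*)V\|_\infty\le32\tau\kappa c\,x\le\alpha x/8.$$

Hence $\|(\bar\Gamma V)_S\|_\infty\ge(1-\alpha/8)x$ and $\|(\bar\Gamma V)_{S^c}\|_\infty\le(1-7\alpha/8)x$. So $\bar\Gamma_{SS}$ is invertible, with

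$$\|\bar\Gamma_{SS}^{-1}\|_{\infty\to\infty}\le2c,\qquad\|\bar\Gamma_{S^cS}\bar\Gamma_{SS}^{-1}\|_{\infty\to\infty}\le1-\alpha/2.\tag{B.2}$$

Since $\bar\Gamma$ is self-adjoint, transposition gives

$$\|\bar\Gamma_{SS}^{-1}\|_{1\to1}\le2c,\qquad\|\bar\Gamma_{SS}^{-1}\bar\Gamma_{SS^c}\|_{1\to1}\le1-\alpha/2.\tag{B.3}$$

**Step 2: rewriting the constraint.** Put $U=M-M^*$ and $D=\tilde\Sigma-\Sigma^*$. We have $R(M,\hat\Sigma)=M\Delta+\Delta M^\top+U\Sigma^*+\Sigma^*U^\top$. So for $N=M^*+V$,

$$\begin{aligned}\Gamma_{\tilde\Sigma}(N-M)+2R(M,\hat\Sigma)\tilde\Sigma&=\Gamma_{\tilde\Sigma}V+2(M\Delta+\Delta M^\top-UD-DU^\top)\tilde\Sigma\\&=\bar\Gamma V+\zeta+E(V),\end{aligned}$$

where, with $Y=U_2D_1+UD_2$,

$$\zeta=2(M\Delta+\Delta M^\top-U_1D_1-D_1U_1^\top)\tilde\Sigma,\qquad E(V)=(\Gamma_{\tilde\Sigma}-\bar\Gamma)V-2(Y+Y^\top)\tilde\Sigma.$$

The hypotheses give $\|\zeta\|_\infty\le32\tau r=\alpha\lambda/4$. If $\|M^*+V\|_{\rm op}\le2$, then $U$ and $V$ have spectral norm at most 3, and (2.3) gives

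$$\|E(V)\|_*\le48\|D_2\|_*+8\big(2\tau B+3\|D_2\|_*\big)\le\beta:=2\cdot10^6\,\tau B.$$

**Step 3: a competitor supported on $S$.** Let $(M^*+V,\Xi)$ solve (4.1). Define $V'\in\mathbb R^S$ by

$$(\bar\Gamma V')_S=\big(\bar\Gamma V+E(V)-\Xi\big)_S.$$

Feasibility of the solution gives $\|(\bar\Gamma V'+\zeta)_S\|_\infty\le\lambda$. By (B.2),

$$\|(\bar\Gamma V'+\zeta)_{S^c}\|_\infty\le(1-\alpha/2)(1+\alpha/4)\lambda+\alpha\lambda/4\le\lambda.$$

By (B.2) and (2.2),

$$\|V'\|_\infty\le3c\lambda,\qquad\|V'\|_{\rm op}\le384\Lambda\tau r\le r/2.\tag{B.4}$$

Thus $(M^*+V',E(V'))$ is feasible for (4.1).

**Step 4: comparison.** On $S$, the difference $V'-V$ equals $\bar\Gamma_{SS}^{-1}\big(\bar\Gamma_{SS^c}V_{S^c}+(E(V)-\Xi)_S\big)$. By (B.3) and (2.2),

$$\|(V'-V)_S\|_1\le(1-\alpha/2)\|V_{S^c}\|_1+\frac\mu2(\beta+\|\Xi\|_*).$$

Comparing the solution with the competitor, and using that $M^*$ vanishes outside $S$, gives

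$$\|V_{S^c}\|_1+\mu\|\Xi\|_*\le\|(V'-V)_S\|_1+\mu\beta.$$

Together these yield $\alpha\|V_{S^c}\|_1+\mu\|\Xi\|_*\le3\mu\beta$. Consequently,

$$\|V-V'\|_1\le2\|V_{S^c}\|_1+2\mu\beta\le8\mu\beta/\alpha=32\Lambda\beta\le B/2.$$

The decomposition $V=V'+(V-V')$ and (B.4) prove the first claim. If $B=0$, then $V=V'$, which proves the second. ∎

## Appendix C. Probabilistic Analysis

Represent $n'$ observations as the rows of $Z(\Sigma^*)^{1/2}$, where $Z\in\mathbb R^{n'\times p}$ has independent standard normal entries. Let $\hat\Sigma$ be their sample covariance matrix.

**Lemma C.1.** *There is a universal $K_0\ge1$ such that, for $u\ge\log p$, each of the following holds with probability at least $1-e^{-u}$.*

*(i) If $n'\ge u$, then simultaneously for any three fixed pairs $(P,Q)$ of $p\times p$ matrices,*

$$\|P(\hat\Sigma-\Sigma^*)Q\|_\infty\le K_0\|P\|_{\rm op}\|Q\|_{\rm op}\sqrt{u/n'}.$$

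*(ii) If $n'\ge p+u$, then $\|Z^\top Z/n'-I\|_{\rm op}\le K_0\sqrt{(p+u)/n'}$.*

*(iii) If $\Phi:\mathbb R^{n'\times p}\to\mathbb R^{p\times p}$ is $h$-Lipschitz for the Frobenius norms, then $\|\Phi(Z)-\mathbb E\Phi(Z)\|_{\rm op}\le K_0h\sqrt{p+u}$.*

*Proof.* Each entry in (i) is an average of independent centered products of two Gaussian variables. Their subexponential norms are at most $K\|P\|_{\rm op}\|Q\|_{\rm op}$. Apply Bernstein's inequality and a union bound over $3p^2$ entries. Part (ii) is the standard bound for Gaussian matrices (Vershynin, 2018, Theorem 4.6.1).

For (iii), the function $x^\top\Phi(Z)y$ is $h$-Lipschitz for unit vectors $x,y$. By Gaussian concentration, it exceeds its mean by $hs$ with probability at most $e^{-s^2/2}$. The spectral norm of a matrix $A$ is at most twice the maximum of $x^\top Ay$ over a $1/4$-net of the sphere. Such a net exists with at most $9^p$ points, and a union bound finishes the proof. ∎

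## Appendix D. Proofs of the Guarantees on Support Recovery

### D.1 Proof of Theorem 3.1

We use each part of Lemma C.1 once, with $u=3t$. The total failure probability is at most $3e^{-3t}\le e^{-t}$. Put

$$\nu=K_0\sqrt{(p+3t)/n},\qquad\epsilon=\sqrt{t/n}+cp/n,\qquad b=1+2\kappa c\lambda.$$

By taking $K$ in (3.1) large, we can make $c\nu$, $\kappa c\epsilon/\alpha$ and $\epsilon/(\alpha\lambda)$ smaller than any given universal constant. Every $M\in\mathcal B$ has $\|M\|_{\rm op}\le b$.

**Step 1: the witness is Lipschitz.** Let $\mathcal Z=\{Z:\|Z^\top Z/n-I\|_{\rm op}\le\nu\}$. On this set, $\Delta=\hat\Sigma-\Sigma^*$ has spectral norm at most $\nu\le1$. By (2.3),

$$\langle U,\Gamma_{\hat\Sigma}U\rangle\ge(1/c-16\nu)\|U\|_F^2\ge\|U\|_F^2/(2c)\qquad(U\in\mathbb R^S).$$

So the objective in (1.1) has a unique minimizer $\tilde M=\tilde M(Z)$ over $\mathcal B$.

For $Z,Z'\in\mathcal Z$, adding the two instances of (B.1) gives

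$$\langle F(\tilde M,\hat\Sigma)-F(\tilde M',\hat\Sigma'),\tilde M-\tilde M'\rangle\le0.$$

Using (2.3) and $\|Z\|_{\rm op},\|Z'\|_{\rm op}\le\sqrt{2n}$, we deduce

$$\|\tilde M-\tilde M'\|_F\le2c\|F(\tilde M',\hat\Sigma)-F(\tilde M',\hat\Sigma')\|_F\le40cb\|\hat\Sigma-\hat\Sigma'\|_F\le\frac{120cb}{\sqrt n}\|Z-Z'\|_F.$$

**Step 2: a deterministic center.** By Kirszbraun's theorem, $\tilde M$ extends from $\mathcal Z$ to a map $\Phi$ on $\mathbb R^{n\times p}$ with the same Lipschitz constant. Let $\bar M=\mathbb E\Phi(Z)$. On the events in Lemma C.1(ii) and (iii),

$$\|\tilde M-\bar M\|_{\rm op}\le Kcb\nu\le b.$$

These events have nonempty intersection, so the deterministic matrix $\bar M$ satisfies $\|\bar M\|_{\rm op}\le2b$.

**Step 3: the gradient.** The matrix $\xi$ in Lemma B.1 is

$$\xi=2(\bar M\Delta+\Delta\bar M^\top)\Sigma^*+2R(\bar M,\Sigma^*)\Delta+2(\bar M\Delta+\Delta\bar M^\top)\Delta+(\Gamma_{\hat\Sigma}-\Gamma^*)(\tilde M-\bar M).$$

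By Lemma C.1(i), the first two terms have entries at most $Kb\sqrt{t/n}$ in absolute value. The last two have spectral norms at most $8b\nu^2$ and $Kcb\nu^2$. Since $c\ge1/4$ and $c\sqrt{t/n}\le1$,

$$\|\xi\|_\infty\le Kb\epsilon=K\epsilon+2K\kappa c\epsilon\lambda\le\alpha\lambda/4.$$

Lemma B.1(i) gives a), and b) follows. The bound on $\xi$ did not use irrepresentability. With $\alpha/(1+\rho)$ in place of $\alpha$, Lemma B.1(ii) therefore gives the last assertion. ∎

### D.2 Proof of Theorem 4.1

**Step 1: the batches.** Condition on all earlier batches. The matrices that multiply $\hat\Sigma-\Sigma^*$ in the hypotheses of Lemmas B.2 and B.3 are then fixed. By Lemma C.1(i), a new batch of level $u$ satisfies the required inequalities with probability at least $1-e^{-u}$, provided the other hypotheses of the lemma hold. The total failure probability is at most

$$\frac{L(T+1)\,e^{-t}}{2L(T+1)}+\sum_{i\ge1}e^{-t-2i}\le e^{-t}.$$

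**Step 2: the induction.** Suppose no failure occurs. The initial matrix $0$ is $(\delta,p^2)$-accurate. By Lemmas B.2 and B.3, after $l\ge1$ rounds the iterate is $(\delta/2,2^{-l}p^2)$-accurate. Since $2^{-L}p^2\le\delta/2$ and $\|\cdot\|_{\rm op}\le\|\cdot\|_1$, the first phase ends with a $(\delta,0)$-accurate matrix.

If $M$ is $(r,0)$-accurate with $r\le\delta$, Lemma 2.1 shows that $M$ is stable and $\Sigma(M)$ is $0$-calibrated. So Lemma B.3 applies in every round of the second phase. It yields

$$\hat M\in\mathbb R^S,\qquad\|\hat M-M^*\|_\infty\le384\,\frac c\alpha\,2^{1-J}\tau\delta.\tag{D.1}$$

**Step 3: counting observations.** Let $\ell=\log(1/(\gamma\delta))$. Then $T\le K\ell/(\gamma^3\delta)$ and $L\le K\ell\log p$, and the level in the first phase is at most $K\ell t$. That phase therefore uses at most

$$KL\ell t\Big(\frac T{\delta^2}+\frac1{\tau^2\delta^2}\Big)\le K\ell^3\Lambda^6\gamma^{-12}\,t\log p$$

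observations. Since $\ell^3\le K\Lambda/\gamma$, this is at most $n/2$ under (4.2).

A second phase of length $J$ uses at most

$$\frac K{\tau^2\delta^2}\sum_{j<J}4^j\big(t+2(J-j)\big)\le\frac{Kt\,4^J}{\tau^2\delta^2}$$

observations. Thus (4.2) ensures $J\ge1$, and maximality of $J$ gives $2^{-J}\tau\delta\le K\sqrt{t/n}$. Inserting this in (D.1) and undoing the normalization proves a), and b) follows.

**Step 4: sparse volatility.** It suffices to construct a $(\delta,0)$-accurate matrix from $K't/2$ observations, with failure probability at most $e^{-t}/2$. We combine covariance thresholding (Bickel and Levina, 2008) with sparse approximation of Lyapunov solutions (see Haber and Verhaegen, 2016). Put

$$\lambda=\frac\delta{2\kappa c},\qquad\omega=\frac{\alpha\lambda}{80\kappa^2}.$$

Each of $\kappa$, $c$ and $1/\alpha$ is at most $4\Lambda$, so $\omega$ is bounded below in terms of $\Lambda$ and $\gamma$. Each row and column of $\mathbf 1_S$ has at most $\kappa^2$ nonzero entries.

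We have $\Sigma^*=\int_0^\infty e^{sM^*}Ce^{sM^{*\top}}\mathrm ds$. The tail of this integral beyond $h$ is $Y(h)=e^{hM^*}\Sigma^*e^{hM^{*\top}}$. Since $C\succeq2\gamma\Sigma^*$, we get $Y'\preceq-2\gamma Y$ and hence $\|Y(h)\|_{\rm op}\le e^{-2\gamma h}$.

Truncate the integral and then the exponential series, using $\|M^*\|_{\rm op}\le1$. This approximates $\Sigma^*$ within $\omega/2$ in spectral norm by a linear combination of matrices $(M^*)^iC(M^{*\top})^j$, with $i,j$ bounded in terms of $\omega$ and $\gamma$. The approximation has at most $k'=k'(\Lambda,\gamma,k_C)$ nonzero entries per column.

Take a batch of accuracy $\epsilon=\omega/(4\sqrt{k'})$ and level $t+1$. Soft-threshold its sample covariance matrix at $\epsilon$ to obtain $\tilde\Sigma$. On the event $\|\hat\Sigma-\Sigma^*\|_\infty\le\epsilon$,

$$|\tilde\Sigma_{ij}|\le|\Sigma^*_{ij}|,\qquad|\tilde\Sigma_{ij}-\Sigma^*_{ij}|\le\min\{|\Sigma^*_{ij}|,2\epsilon\}.$$

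So the columns of $\tilde\Sigma$ have Euclidean norm at most 1. Splitting along the support of the approximation shows that the columns of $\tilde\Sigma-\Sigma^*$ have norm at most $\omega/2+2\epsilon\sqrt{k'}=\omega$. From

$$(\Gamma_\Sigma U)_{ij}=2\sum_lU_{il}\,\Sigma_{\cdot l}^\top\Sigma_{\cdot j}+2\,\Sigma_{\cdot i}^\top U^\top\Sigma_{\cdot j}$$

we get $\|(\Gamma_{\tilde\Sigma}-\Gamma^*)U\|_\infty\le8\kappa^2\omega\|U\|_\infty$ for $U\in\mathbb R^S$. As $8\kappa^2\omega c<1$, the matrix $(\Gamma_{\tilde\Sigma})_{SS}$ is invertible. For $M\in\mathcal B$ we have $\|M\|_\infty\le2$, and so

$$\|F(M,\tilde\Sigma)-F(M,\Sigma^*)\|_\infty\le16\kappa^2\omega+4\omega\le\alpha\lambda/4.$$

By Lemma B.1, the solution of (1.1) with $\tilde\Sigma$ in place of $\hat\Sigma$ lies in $\mathcal B$. By (2.2), it is $(\delta,0)$-accurate. For $K'$ large enough, this batch fits into half the sample and $J\ge1$. The second phase then proceeds as before. ∎

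## Appendix E. Proof of the Lower Bounds

We prove Theorem 5.1 on the original scale of Example 1.1. Constants in $O(\cdot)$ are universal and do not depend on the $K$ in the theorem.

**Part a).** The matrices $\Sigma(M^{(j)})$ and $\Sigma(M^0)$ differ by $O(\theta)$ in one well-conditioned $2\times2$ block. The Kullback–Leibler divergence between the corresponding samples is therefore $O(n\theta^2)$. By Fano's inequality, the average error probability over the $p-3$ models is at least

$$1-\frac{O(n\theta^2)+\log2}{\log(p-3)},$$

which is at least $1/2$ for large $K$.

**Part b).** By symmetry, assume $M^*=M^{(4)}$. Let $A=\{1,2,3,4\}$ and $\Psi=\Sigma(M^0)_{AA}$. Put

$$q=p/n,\qquad\epsilon=\theta+\sqrt{\log(p)/n}.$$

The hypotheses give $q\ge K\theta$ and $\epsilon\le(1+\sqrt K)\theta\le2/\sqrt K$. We show that correct support recovery forces $q=O(\epsilon)$, which is a contradiction for large $K$.

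**Step 1: concentration.** For $j\ge5$, let $y_j=\hat\Sigma_{Aj}\in\mathbb R^4$. With probability $1-O(1/p)$,

$$\begin{gathered}\|\hat\Sigma-\Sigma(M^0)\|_\infty=O(\epsilon),\qquad\sum_{l\ge5}\hat\Sigma_{jl}^2=(1+q)(1+O(\epsilon))\quad\text{for all }j\ge5,\\ \sum_{j\ge5}y_jy_j^\top=q\Psi+O((1+q)\epsilon),\qquad\sum_{j\ge5}\|y_j\|_2^4=O(p/n^2).\end{gathered}\tag{E.1}$$

The first bound follows from Lemma C.1(i). For the second, condition on coordinate $j$ of the data. Then $\sum_{l\ge5,\,l\ne j}\hat\Sigma_{jl}^2$ has the law of $\hat\Sigma_{jj}\chi^2_{p-5}/n$. For the last two, condition on the first four coordinates. Then the $y_j$ are i.i.d. $\mathcal N(0,\hat\Sigma_{AA}/n)$.

Bernstein's inequality and a union bound now give the second and third bounds, because $\sqrt{p\log p}/n\le(1+q)\epsilon$. Chebyshev's inequality gives the fourth.

Work on the event (E.1), and suppose that for some $\lambda>0$ a solution $\hat M$ has support $S$. It consists of a $4\times4$ block $N$ and diagonal entries $v=(v_j)_{j\ge5}$. It satisfies

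$$R(\hat M,\hat\Sigma)\hat\Sigma=-\tfrac\lambda2z,\qquad z\in\partial\|\hat M\|_1.\tag{E.2}$$

Put $w=1+(1+q)\|N\|_F$.

**Step 2: the vector $v$ is nearly constant.** For $j\ge5$, the $(j,j)$ entry of (E.2) reads

$$(Qv)_j+2\hat\Sigma_{jj}+y_j^\top N^\top y_j=-\tfrac\lambda2z_{jj},$$

where

$$Q=\operatorname{diag}\big((\hat\Sigma^2)_{jj}\big)_{j\ge5}+\big((\hat\Sigma_{jl})^2\big)_{j,l\ge5}.$$

The second summand is positive semidefinite by the Schur product theorem. Hence (E.1) gives $Q\succeq\frac12(1+q)I$. It also shows that each row of $Q$ sums to $2(1+q)(1+O(\epsilon))$.

The number $v_0=-(1-\lambda/4)_+/(1+q)\le0$ satisfies $2(1+q)v_0+2=-\frac\lambda2z_0$ for some $z_0\in\partial|v_0|$. Subtracting this equation and writing $e=v-v_0\mathbf 1$, we get

$$(Qe)_j+\tfrac\lambda2(z_{jj}-z_0)=O(\epsilon w).$$

Monotonicity of the subdifferential gives $e_j(z_{jj}-z_0)\ge0$. Taking the inner product with $e$ therefore yields $\|e\|_2=O\big(\sqrt p\,\epsilon w/(1+q)\big)$. By Cauchy–Schwarz and (E.1),

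$$\sum_{j\ge5}v_jy_jy_j^\top=qv_0\Psi+O(\epsilon w).$$

**Step 3: the first four nodes.** The $AA$ block of the left side of (E.2) is

$$N\Big((\hat\Sigma_{AA})^2+\sum_{j\ge5}y_jy_j^\top\Big)+\hat\Sigma_{AA}N^\top\hat\Sigma_{AA}+\sum_{j\ge5}v_jy_jy_j^\top+C_{AA}\hat\Sigma_{AA}.$$

Thus

$$Y\Psi=-\tfrac\lambda2z_{AA}+O(\epsilon w),\qquad Y:=N\Psi+\Psi N^\top+C_{AA}+q(N+v_0I).\tag{E.3}$$

Take the inner product of (E.3) with $N$. By Appendix A, $\langle N,\Gamma_\Psi N\rangle\ge4\|N\|_F^2$ and $\Psi\succeq\frac34I$. Also $\langle N,z_{AA}\rangle\ge0$ and $q|v_0|\le1$. Therefore

$$\tfrac34(1+q)\|N\|_F\le O(1)+O(\epsilon w).$$

Since $\epsilon$ is small, $w=O(1)$.

**Step 4: the contradiction.** The support is correct, so $N_{43}\ne0$ and $N_{34}=0$. The $(4,3)$ entry of (E.3) gives

$$2(2+q)|N_{43}|+\lambda/2=O(\epsilon).$$

Hence $\lambda=O(\epsilon)$, and (E.3) gives $Y=O(\epsilon)$.

Finally, $N_{12}=N_{21}=0$. With $s=N_{11}+N_{22}+2$, we find

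$$Y_{12}=s/4,\qquad Y_{11}+Y_{22}=2s-q(2-s-2v_0).$$

So $s=O(\epsilon)$ and $q(2-s-2v_0)=O(\epsilon)$. Since $v_0\le0$ and $\epsilon$ is small, $q=O(\epsilon)$, as required. ∎
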